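\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ok}{\textup{(O$_k$)}}
\allowdisplaybreaks

\title[Sharp rates for friction-adaptive descent]{Friction-adaptive descent with and without linear damping: sharp rates in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friction-adaptive descent (FAD) minimizes a function by coupling Hamiltonian dynamics to a variable friction through a positive semidefinite matrix $A(x)$. Karoni, Leimkuhler and Stoltz proved that it converges exponentially when a linear damping $\gamma>0$ is added, at a rate depending on the initial condition. Under a weaker assumption on the objective, we find the optimal rate, which is independent of the initial condition. For $\gamma=0$ we give a necessary and sufficient condition for convergence.

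If $A$ vanishes to order $k$ at the minimizer, and the condition holds for both the system and its leading order part, then the energy is bounded above and below by multiples of $\rme^{-\gamma t}(\gamma+(1+t)^{-1})^{1/(k+1)}$, uniformly down to $\gamma=0$. Without linear damping, the force-based method therefore converges at the exact rate $t^{-1/3}$ on generic strongly convex functions and on the Rosenbrock function.

We prove the same law for a splitting scheme with a fixed stepsize that does not depend on $\gamma$. This requires $2k+4$ derivatives of the objective, and the number is sharp for the kinetic and force-based methods: below it, the scheme can have spurious periodic orbits at arbitrarily small stepsizes.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be a smooth function with minimizer $x^*$. A classical way of finding $x^*$, due to Polyak \cite{Po64}, is to follow a particle in the potential $f$ while a linear friction removes its energy
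\[
H(x,p)=f(x)-f(x^*)+\tfrac12|p|^2 .
\]
The friction can also be determined by feedback from the state; see \cite{ABC} for an extensive treatment. Starting from the Nos\'e--Hoover thermostat, Karoni, Leimkuhler and Stoltz \cite{KLS} proposed \emph{friction-adaptive descent} (FAD),
\begin{equation}\label{eq:FAD}
\begin{aligned}
\dot x&=p,\\
\dot p&=-\nabla f(x)-\xi A(x)p-\gamma p,\\
\dot\xi&=\mu^{-1}p^TA(x)p-\alpha\xi .
\end{aligned}
\end{equation}
Here $\alpha,\mu>0$, $\gamma\ge0$, $\xi(0)\geq 0$, and $A(x)$ is symmetric positive semidefinite. The choice $A=I$ is the kinetic method (KFAD), and $A=\nabla f\nabla f^T$ is the force-based method (FFAD).

Their main result \cite[Theorem 3.4]{KLS} assumes that $\gamma>0$ and that
\begin{equation}\label{eq:old}
a\,[f(x)-f(x^*)]+b\,|x-x^*|^2\le (x-x^*)\cdot\nabla f(x)
\end{equation}
for some $a,b>0$. It states that $f(x(t))-f(x^*)+|p(t)|+\xi(t)\le C\rme^{-\kappa t}$, where $C$ and $\kappa>0$ depend on the initial condition. An analogue for a splitting scheme is \cite[Proposition 5.2]{KLS}. The authors point out two limitations of the theorem: the dependence of $\kappa$ on the initial condition, and the exclusion of $\gamma=0$. The second matters in practice, since their experiments on atomic clusters use $\gamma=10^{-5}$ and $\gamma=0$.

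The results for $\gamma>0$ were extended to coordinatewise frictions in \cite{KRLS}. The work closest to ours is by Rajpal and Leimkuhler \cite{RL}. For a factored friction with $\gamma=0$ and strongly convex $f$, they prove two-sided energy bounds of order $t^{-1}$ or $t^{-1/2}$, and they observe that the rate $t^{-1}$ carries over to KFAD. That case of our results is therefore theirs. Their frictions are driven by all components of the momentum, and their analysis is confined to continuous time.

This leaves two difficulties. A degenerate coupling such as that of FFAD may fail to detect the motion at all, so that convergence for $\gamma=0$ can be false. Moreover, at distance $r$ from equilibrium, the dissipation for $\gamma=0$ is only of order $r^4$ for KFAD and $r^8$ for FFAD, whereas a numerical scheme makes energy errors of order $r^2$. At any fixed stepsize, these errors eventually dominate in the usual Lyapunov argument.

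In this article we replace \eqref{eq:old} by the weaker assumption that $f$ is coercive and has a single, nondegenerate critical point. Let $m$ be the smallest eigenvalue of $\nabla^2f(x^*)$. We obtain the following results.
\begin{enumerate}[1.]
\item For $\gamma>0$, every rate $\kappa<\min\{\alpha,\frac12\operatorname{Re}(\gamma-\sqrt{\gamma^2-4m})\}$ is valid for all initial conditions, and this threshold is optimal (Theorem~\ref{thm:exp}).
\item For $\gamma=0$, all solutions converge if and only if $A(x)p$ does not vanish identically along any nontrivial Hamiltonian orbit (Theorem~\ref{thm:iff}).
\item Suppose that $A$ vanishes to order $k\ge0$ at $x^*$, and that this criterion holds both for $(f,A)$ and for its leading order part. Then
\begin{equation}\label{eq:law}
H(x(t),p(t))\asymp \rme^{-\gamma t}\Big(\gamma+\frac1{1+t}\Big)^{1/(k+1)},
\end{equation}
uniformly in $t\ge0$ and $0\le\gamma\le\bar\gamma<2\sqrt m$ (Theorem~\ref{thm:law}).
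\item The law \eqref{eq:law} holds for the scheme analyzed in \cite{KLS}, for all stepsizes below a threshold independent of $\gamma$, if $f\in C^{2k+4}$ (Theorem~\ref{thm:disc}). For KFAD and FFAD, convergence can fail in every lower H\"older class (Proposition~\ref{prop:periodic}). For KFAD it already fails on $x^2/2+|x|^3/3$.
\end{enumerate}

Several tools come from elsewhere. The principle that decay of a damped system follows from observability of the undamped one goes back to Haraux \cite{Ha89}. It was extended to nonlinear feedbacks in \cite{AA}, and to discretizations with added numerical viscosity in \cite{APT}. The cross term in our Lyapunov function is that of Haraux and Jendoubi \cite{HJ}. Modified Hamiltonians are standard in geometric integration \cite{HLW}, and were applied to weakly damped systems in \cite{MS}. The version we need has an error that vanishes at equilibrium to the same order as the dissipation. Our genericity argument follows the transversality approach of Schmah and Stoica \cite{SS} to Saari's conjecture.

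Section~\ref{sec:setting} states the assumptions and examines them for the couplings of \cite{KLS}. Section~\ref{sec:cont} treats the continuous dynamics. Section~\ref{sec:num} constructs modified energies for the splitting scheme, whose convergence is proved in Section~\ref{sec:disc}. Section~\ref{sec:ex} contains examples.

\section{Friction-adaptive descent and its couplings}\label{sec:setting}

Throughout, $A$ is a Borel function with symmetric positive semidefinite values which is bounded on compact sets, and $f$ satisfies the following condition.
\begin{itemize}
\item[(F)] $f\in C^2$, $f(x)\to+\infty$ as $|x|\to\infty$, $f$ has exactly one critical point $x^*$, and $Q=\nabla^2f(x^*)$ is positive definite.
\end{itemize}
For $f\in C^2$, condition \eqref{eq:old} implies (F), because it gives $(x-x^*)\cdot\nabla f(x)\ge b|x-x^*|^2$. We normalize $x^*=0$ and $f(0)=0$, and write
\[
z=(x,p),\qquad w(z)=p^TA(x)p,\qquad \cG=H+\tfrac\mu2\xi^2,\qquad \cK_L=\{(z,\xi):\xi\ge0,\ \cG\le L\}.
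\]
We fix $L,\bar\gamma>0$ and take $\gamma\in[0,\bar\gamma]$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and in the two-sided bound $\asymp$, depend only on $f,A,\alpha,\mu,L,\bar\gamma$. In particular they do not depend on $\gamma$, on time or on the stepsize. By (F), on bounded sets
\begin{equation}\label{eq:comp}
f(x)\asymp|\nabla f(x)|^2\asymp|x|^2,\qquad H(z)\asymp|z|^2 .
\end{equation}

Let $\varphi_t$ be the flow of $\dot x=p$, $\dot p=-\nabla f(x)$. We call the orbit of $z\ne0$ \emph{undamped} if $w(\varphi_t(z))=0$ for almost every $t\ge0$. When $A$ is continuous on $\R^d\setminus\{0\}$, we consider two conditions, the second for a given $k\geq 0$.
\begin{itemize}
\item[(O)] The pair $(f,A)$ has no undamped orbit.
\item[\Ok] $A(x)=A_0(x)+o(|x|^k)$ as $x\to0$, $x\neq0$, where $A_0$ is continuous on $\R^d\setminus\{0\}$ and positively homogeneous of degree $k$, and $A(0)=0$ if $k>0$. The pair $(x^TQx/2,A_0)$ has no undamped orbit.
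\end{itemize}
Condition \Ok\ implies $\|A(x)\|\le C|x|^k$ on bounded sets. We allow a discontinuity at $0$ in order to include the projector $\Pi^F=\nabla f\nabla f^T/|\nabla f|^2$, with $\Pi^F(0)=0$. On a nonzero Hamiltonian orbit, $x=0$ forces $p\ne0$, so the position vanishes only at isolated times.

\subsection{Kinetic and mixture couplings}
Let $A=\lambda_1I+\lambda_2\Pi^F$ with $\lambda_1>0$ and $\lambda_2\ge0$. Then $w\ge\lambda_1|p|^2$, so (O) and \Ok\ hold with $k=0$ for every $f$ satisfying (F).

\subsection{Force-based and projective couplings}
For $A=\nabla f\nabla f^T$ we have $k=2$ and $A_0=Qxx^TQ$. For $A=\Pi^F$ we have $k=0$ and $A_0=Qxx^TQ/|Qx|^2$. In both cases an orbit is undamped exactly when $f$ is constant along it. Such orbits are exceptional.

\begin{proposition}\label{prop:generic}
\textup{(i)} For these two couplings, \Ok\ holds if and only if the eigenvalues of $Q$ are simple.

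\textup{(ii)} Let $f_0\in C^\infty(\R^d)$. For Lebesgue almost every polynomial $g$ of degree at most $2d+1$, the function $f=f_0+\rme^{-|x|^2}g$ is not constant along any nonstationary solution of $\ddot x=-\nabla f(x)$, and its Hessian has simple eigenvalues at every critical point.
\end{proposition}

If $f_0$ is strongly convex, then so is $f$ for small $g$. Hence (F), (O) and \Ok\ hold for almost every small $g$.

\begin{proof}
(i) Let $\omega_i^2$ be the eigenvalues of $Q$, with $\omega_i>0$. In an orthonormal eigenbasis, the solutions of $\ddot x=-Qx$ are $x_i=r_i\cos(\omega_it+\phi_i)$, and
\[
2x^TQx=\sum_i\omega_i^2r_i^2\big(1+\cos(2\omega_it+2\phi_i)\big).
\]
If the $\omega_i$ are distinct, this is constant only when all $r_i$ vanish. If two of them coincide, a circular orbit in the corresponding plane is undamped.

(ii) Let $\mathcal P$ be the space of polynomials considered, and $\mathcal L=p\cdot\nabla_x-\nabla f\cdot\nabla_p$. By induction, $\mathcal L^jf$ is the sum of $D^jf(x)[p,\dots,p]$ and a polynomial in $p$ and the derivatives of $f$ of order less than $j$. Adding $y\mapsto(p\cdot(y-x))^i$ to $g$ therefore leaves $\mathcal L^jf(x,p)$ unchanged for $j<i$, and changes $\mathcal L^if(x,p)$ by $i!\,\rme^{-|x|^2}|p|^{2i}$. Thus
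\[
(g,x,p)\mapsto\big(\mathcal L^jf(x,p)\big)_{1\le j\le 2d+1}
\]
is a submersion on $\{p\ne0\}$. Its zero set is a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero. A nonstationary solution along which $f$ is constant provides a point of this zero set.

The map $(g,x)\mapsto(\nabla f(x),\nabla^2f(x))$ is also a submersion. The symmetric matrices with a multiple eigenvalue form a proper algebraic set $\Sigma$, hence a finite union of submanifolds of positive codimension. The preimage of $\{0\}\times\Sigma$ has dimension at most $\dim\mathcal P-1$, and again projects to a null set.
\end{proof}

\section{Dynamical systems analysis}\label{sec:cont}

By a solution of \eqref{eq:FAD} we mean a locally absolutely continuous path that satisfies the equations almost everywhere. Our estimates hold for every solution, so uniqueness is not needed. If $A$ is continuous away from $0$, solutions exist: apply Peano's theorem with $\min\{1,j|x|\}A(x)$ in place of $A$, and let $j\to\infty$ along a subsequence, using \eqref{eq:energy} below and the fact that $p=0$ almost everywhere on $\{t:x(t)=0\}$.

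\subsection{Elementary properties}
As in \cite{KLS}, we have
\begin{gather}
\xi(t)=\rme^{-\alpha t}\xi(0)+\frac1\mu\int_0^t\rme^{-\alpha(t-s)}w(z(s))\,\rmd s,\label{eq:xi}\\
\dot H=-\gamma|p|^2-\xi w,\qquad \dot\cG=-\gamma|p|^2-\alpha\mu\xi^2 .\label{eq:energy}
\end{gather}
So $\cK_L$ is forward invariant, and we consider solutions in this set. Since $H$ is nonincreasing, $|z(t+s)|\le C|z(t)|$ for $s\ge0$. For each $T>0$, \eqref{eq:xi} and then Gronwall's lemma give
\begin{gather}
\sup_{0\le s\le T}\xi(t+s)+\int_0^Tw(z(t+s))\,\rmd s\le C_T\,\xi(t+T),\label{eq:memory}\\
\sup_{0\le s\le T}|z(t+s)-\varphi_s(z(t))|\le C_T\big(\gamma+\xi(t+T)\big)|z(t)| .\label{eq:shadow}
\end{gather}

\begin{lemma}\label{lem:lyap}
For $\epsilon>0$ small enough, independently of $\gamma$, the function $\cW=\cG+\epsilon\gamma\nabla f(x)\cdot p$ satisfies $\cG/2\le\cW\le2\cG$ and $\dot\cW\le-c(\gamma\cW+\xi^2)$ on $\cK_L$.
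\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:comp}. On $\cK_L$,
\[
\frac{\rmd}{\rmd t}(\nabla f\cdot p)=p^T\nabla^2f\,p-|\nabla f|^2-\nabla f\cdot(\gamma I+\xi A)p\le-\tfrac12|\nabla f|^2+C|p|^2 .
\]
For small $\epsilon$, \eqref{eq:energy} and \eqref{eq:comp} now give $\dot\cW\le-c\gamma H-\alpha\mu\xi^2$. The second claim follows since $\gamma\le\bar\gamma$.
\end{proof}

\subsection{The optimal exponential rate}
When $\gamma>0$, neither (O) nor any continuity of $A$ is required.

\begin{theorem}\label{thm:exp}
Let $\gamma>0$ and $\sigma=\frac12\operatorname{Re}\big(\gamma-\sqrt{\gamma^2-4m}\big)$. If $0<\kappa<\min\{\alpha,\sigma\}$, there is a constant $C$, depending also on $\gamma$ and $\kappa$, such that every solution in $\cK_L$ satisfies
\[
f(x(t))+|p(t)|+\xi(t)\le C\rme^{-\kappa t}.
\]
If $\kappa>\min\{\alpha,\sigma\}$, there are initial conditions from which no solution satisfies such a bound.
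\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lyap}, $\cG\to0$ uniformly on $\cK_L$. Write $\dot z=Mz+e$ with $M(x,p)=(p,-Qx-\gamma p)$. Then $|e|=o(|z|)$ as $\cG\to0$. The largest real part of an eigenvalue of $M$ is $-\sigma$. Split $z=z_1+z_2$, where $z_1$ lies in the spectral subspace of the eigenvalues with real part $-\sigma$ and $z_2$ in the complementary one. For every small $\delta>0$ there is an inner product making this splitting orthogonal, with
\[
\big|\langle Mz_1,z_1\rangle_*+\sigma|z_1|_*^2\big|\le\delta|z_1|_*^2,\qquad \langle Mz_2,z_2\rangle_*\le-(\sigma+3\delta)|z_2|_*^2 .
\]
Once $\cG$ is small enough that $|e|_*\le\delta|z|_*$, we obtain
\[
\frac{\rmd}{\rmd t}|z|_*^2\le-2(\sigma-2\delta)|z|_*^2,\qquad
\frac{\rmd}{\rmd t}\big(|z_1|_*^2-|z_2|_*^2\big)\ge-2(\sigma+2\delta)\big(|z_1|_*^2-|z_2|_*^2\big).
\]
The first inequality and \eqref{eq:xi} prove the upper bound. For a small initial condition with $z_1\ne0=z_2$, the second gives $|z(t)|_*\ge|z(0)|_*\rme^{-(\sigma+2\delta)t}$. Since $x\to0$, a bound $|p|=O(\rme^{-\kappa t})$ would imply $|z|=O(\rme^{-\kappa t})$, so $\kappa>\sigma$ is impossible. Finally, $\xi(t)\ge\rme^{-\alpha t}\xi(0)$ rules out $\kappa>\alpha$.
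\end{proof}

\subsection{Convergence without linear damping}

\begin{theorem}\label{thm:iff}
Let $\gamma=0$ and let $A$ be continuous on $\R^d\setminus\{0\}$. All solutions converge to $(0,0,0)$ if and only if \textup{(O)} holds. If \textup{(O)} holds and $f,A$ are real analytic, there is $\vartheta=\vartheta(f,A)>0$ such that $\cG(t)\le C(1+t)^{-\vartheta}$ on $\cK_L$.
\end{theorem}

\begin{proof}
An undamped orbit, together with $\xi\equiv0$, is a solution with constant positive energy. For the converse we use LaSalle's argument. By \eqref{eq:energy}, $\xi$ is square integrable. It is also Lipschitz, so $\xi\to0$. Suppose that $z(t_j)\to\bar z\ne0$ for some $t_j\to\infty$. Then $z(t_j+s)\to\varphi_s(\bar z)$ for all $s\ge0$ by \eqref{eq:shadow}. For almost every $s$, the function $w$ is continuous at $\varphi_s(\bar z)$. By \eqref{eq:memory} and Fatou's lemma the orbit of $\bar z$ is undamped, contrary to (O).

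In the analytic case, $J(z)=\int_0^1w(\varphi_s(z))\,\rmd s$ is analytic and nonnegative. By (O) and analyticity in $s$, its only zero is $z=0$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} states that, on a compact set, the modulus of an analytic function is at least a multiple of a power of the distance to its zero set. Hence $J(z)\ge c|z|^N$ near $0$ for some $N\ge2$, and then on every bounded set with the same $N$. As $w$ is locally Lipschitz, \eqref{eq:memory} and \eqref{eq:shadow} give $J(z(t))\le C\xi(t+1)$. Thus $\xi\ge c|z|^N$ for $t\ge1$. It follows that $\dot\cG=-\alpha\mu\xi^2\le-c\,\cG^N$, and we may take $\vartheta=1/(N-1)$.
\end{proof}

\subsection{The exact decay law}
We now determine the order of the energy for all times, through the transition from algebraic to exponential decay at $t\approx1/\gamma$.

\begin{theorem}\label{thm:law}
Let $A$ be continuous on $\R^d\setminus\{0\}$, and assume \textup{(O)} and \Ok. For all $\gamma\in[0,\bar\gamma]$, every solution in $\cK_L$ satisfies
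\begin{equation}\label{eq:upper}
\cG(t)\le C\rme^{-c\gamma t}(1+t)^{-1/(k+1)} .
\end{equation}
If moreover $\nabla^2f$ is locally Lipschitz, $\bar\gamma<2\sqrt m$ and $H(z(0))\ge1/L$, then for all $t\geq 0$
\[
H(z(t))\asymp\rme^{-\gamma t}\Big(\gamma+\frac1{1+t}\Big)^{1/(k+1)} .
\]
\end{theorem}

For $\gamma=0$ the order is $t^{-1}$ for the kinetic, mixture and projective couplings, and $t^{-1/3}$ for FFAD. The law also describes the objective itself. Indeed $\tau|p(t)|\le|x(t+\tau)-x(t)|+C\tau^2|z(t)|$ by Taylor's formula, and a small fixed $\tau$ gives $\max_{[t,t+1]}f(x(\cdot))\asymp H(z(t))$.

The proof uses two lemmas, both stated so that they apply to the numerical scheme as well. The first shows that the coupling detects every path close to a Hamiltonian orbit, at every scale.

\begin{lemma}\label{lem:obs}
Let $A$ be continuous on $\R^d\setminus\{0\}$, and assume \textup{(O)} and \Ok. For each $R>0$ there are $T,\eta>0$ with the following property. If $|z|\le R$ and a measurable path $y$ satisfies $|y(s)-\varphi_s(z)|\le\eta|z|$ on $[0,T]$, then
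\[
\int_0^Tw(y(s))\,\rmd s\ge\eta|z|^{k+2}.
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(z_j,y_j)$ for $T=j$ and $\eta=1/j$, necessarily with $z_j\ne0$. If a subsequence of $z_j$ tends to $\bar z\ne0$, then $y_j(s)\to\varphi_s(\bar z)$ along it for every $s$. By Fatou's lemma the orbit of $\bar z$ is undamped, contrary to (O).

So $z_j\to0$, and we may assume $z_j/|z_j|\to\bar z$. Differentiability of the flow at $0$ gives $y_j(s)/|z_j|\to(\bar x(s),\bar p(s))$, the orbit of $\bar z$ for the potential $x^TQx/2$. Whenever $\bar x(s)\ne0$, which is the case for almost every $s$,
\[
|z_j|^{-k-2}\,w(y_j(s))\longrightarrow\bar p(s)^TA_0(\bar x(s))\,\bar p(s).
\]
By Fatou's lemma the limit vanishes almost everywhere, contrary to \Ok.
\end{proof}

The second lemma turns an upper bound of the form \eqref{eq:upper} into a two-sided law.

\begin{lemma}\label{lem:two}
Let $\gamma\in[0,\bar\gamma]$, and let $r>0$ and $\xi\ge0$ be measurable functions on $[0,\infty)$ with $r(0)\ge c$ and
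\begin{equation}\label{eq:ab}
r(t)^2\le \frac{C\rme^{-c\gamma t}}{(1+t)^{1/(k+1)}},\qquad
\xi(t)\le C\rme^{-\alpha t}+C\int_0^t\rme^{-\alpha(t-s)}r(s)^{k+2}\,\rmd s .
\end{equation}
Set $D=\xi r^k+r^{2k+2}$. Suppose that there are locally Lipschitz functions $E\asymp r^2$ on $[0,\infty)$ and $V\asymp r^2$ on $[t_1,\infty)$, with $t_1\le C$, such that almost everywhere
\begin{equation}\label{eq:EV}
|\dot E/E|\le C(\gamma+D),\qquad |\dot V/V+\gamma|\le C(\gamma r+D).
\end{equation}
Then $r(t)^2\asymp\rme^{-\gamma t}(\gamma+(1+t)^{-1})^{1/(k+1)}$, with constants depending only on $k,\alpha,\bar\gamma$ and those in the hypotheses.
\end{lemma}

\begin{proof}
Decrease $c$ if necessary, and insert the first bound of \eqref{eq:ab} into the second. Using $1+t\le(1+s)(1+t-s)$, we find $\xi(t)\le C\rme^{-c\gamma t}(1+t)^{-(k+2)/(2k+2)}$. Therefore
\begin{equation}\label{eq:D}
D(t)\le C\rme^{-c\gamma t}/(1+t).
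\end{equation}
Let $t_\gamma=\max\{t_1,1/\gamma\}$, with $t_\gamma=\infty$ if $\gamma=0$.

For $t\le t_\gamma$ we have $\gamma t\le C$. Integrating the first inequality of \eqref{eq:EV} with the help of \eqref{eq:D} gives
\[
r(s)\le C(1+t-s)^C\,r(t),\qquad 0\le s\le t\le t_\gamma .
\]
We use this in the bound for $\xi$, taking $s=0$ and $r(0)\ge c$ to handle its first term. The result is $\xi(t)\le Cr(t)^{k+2}$, so that $D\le CE^{k+1}$. The function $u=E^{-(k+1)}$ then satisfies $\dot u\le C\gamma u+C$, whence $u(t)\le C(1+t)$. Together with \eqref{eq:ab} this gives $r(t)^2\asymp(1+t)^{-1/(k+1)}$. This is the claim for $t\le t_\gamma$, since $\gamma(1+t)\le C$ there.

If $\gamma>0$, then \eqref{eq:ab} and \eqref{eq:D} give $\gamma r+D\le C\gamma\rme^{-c\gamma t}$ for $t\ge t_\gamma$. The integral of the right-hand side is bounded independently of $\gamma$. The second inequality of \eqref{eq:EV} therefore yields
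\[
V(t)\asymp\rme^{-\gamma(t-t_\gamma)}V(t_\gamma)\asymp\rme^{-\gamma t}\gamma^{1/(k+1)},
\]
which is the claim for $t\ge t_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $T,\eta$ from Lemma~\ref{lem:obs}, where $R$ bounds $|z|$ on $\cK_L$. Set $\gamma_0=\eta/(2C_T)$, with $C_T$ as in \eqref{eq:shadow}, and suppose first that $\gamma\le\gamma_0$. Either $\xi(t+T)\ge\gamma_0$, or Lemma~\ref{lem:obs} applies to $y(s)=z(t+s)$ and \eqref{eq:memory} gives $\xi(t+T)\ge c|z(t)|^{k+2}$. In both cases we conclude that
\[
\xi(t)\ge c|z(t)|^{k+2},\qquad t\ge T,
\]
and hence that $\cW^{k+2}\le C\xi^2$. If $\gamma>\gamma_0$, we have instead $\cW^{k+2}\le C\gamma\cW$. By Lemma~\ref{lem:lyap}, $\dot\cW\le-c\cW^{k+2}$ for $t\ge T$ and all $\gamma$. Thus $\cW(t)\le C(1+t)^{-1/(k+1)}$. The same lemma gives $\cW(t)\le\rme^{-c\gamma t/2}\cW(t/2)$, and \eqref{eq:upper} follows.

For the second statement, apply Lemma~\ref{lem:two} with $r=|z|$, $E=H$ and $V=H+\frac\gamma2x\cdot p$. The bounds \eqref{eq:ab} follow from \eqref{eq:upper} and \eqref{eq:xi}. The bound on $\dot E$, and with it the positivity of $r$, follow from \eqref{eq:energy}. Since $\bar\gamma<2\sqrt m$, we have $V\asymp|z|^2$ near $0$, hence after a time $t_1\le C$. Finally,
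\[
\dot V+\gamma V=\gamma\big(f-\tfrac12x\cdot\nabla f\big)-\xi\,p^TAp-\tfrac\gamma2\,\xi\,x^TAp=O\big(\gamma|z|^3+\xi|z|^{k+2}\big). \qedhere
\]
\end{proof}

\section{Numerical method and modified energies}\label{sec:num}

We consider the C$'$D$'$BA splitting, which is the scheme analyzed in \cite[Section 5]{KLS}. With stepsize $h$ and $\beta=\rme^{-\gamma h}$, it reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
\widetilde p_n&=\rme^{-h\xi_nA(x_n)}p_n,&\qquad
\xi_{n+1}&=\rme^{-\alpha h}\sqrt{\xi_n^2+\mu^{-1}\big(|p_n|^2-|\widetilde p_n|^2\big)},\\
p_{n+1}&=\beta\widetilde p_n-h\nabla f(x_n),&
x_{n+1}&=x_n+hp_{n+1}.
\end{aligned}
\end{equation}
Thus $z_{n+1}=\Psi_h(x_n,\beta\widetilde p_n)$, where $\Psi_h$ is the symplectic Euler map
\[
\Psi_h(x,p)=\big(x+hp-h^2\nabla f(x),\,p-h\nabla f(x)\big).
\]
In this section and the next, we assume:
\begin{itemize}
\item[(S)] $k$ is an integer, and $f$ has locally Lipschitz derivatives of order $2k+3$.
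\end{itemize}
This holds if $f\in C^{2k+4}$. The estimates of this section are for $z$ in a fixed bounded set and $h$ small.

\subsection{The Hamiltonian step}

\begin{lemma}\label{lem:mod}
There are polynomials $P_h(z)$, with terms of degrees $2$ to $2k+3$ and coefficients bounded as $h\to0$, such that $H_h=H+hP_h$ satisfies
\[
|H_h(\Psi_h(z))-H_h(z)|\le Ch^2|z|^{2k+4}.
\]
\end{lemma}

\begin{proof}
Put $\ell=2k+4$ and $K=|p|^2/2$. Let $g$ be the Taylor polynomial of $f$ at $0$ of degree $\ell-1$, and let $\Psi_h^g$ be the symplectic Euler map for $g$. The bracket
\[
[v,u]=\nabla_pv\cdot\nabla_xu-\nabla_xv\cdot\nabla_pu
\]
is the derivative of $u$ along the Hamiltonian flow of $v$. It maps homogeneous polynomials of degrees $i$ and $j$ to degree $i+j-2$. So the polynomials without terms of degree less than $2$ form a Lie algebra, in which those without terms of degree less than $\ell$ form an ideal. The quotient $\mathfrak g$ has finite dimension, and we represent its elements by polynomials of degree less than $\ell$.

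The map $\Psi_h^g$ is the time $h$ flow of $g$ followed by that of $K$. Hence $u\mapsto u\circ\Psi_h^g$ acts on $\mathfrak g$ as $\rme^{h\operatorname{ad}g}\rme^{h\operatorname{ad}K}$. In finite dimension the Baker--Campbell--Hausdorff series converges for small $h$. It gives
\[
\rme^{h\operatorname{ad}g}\rme^{h\operatorname{ad}K}=\rme^{h\operatorname{ad}Z_h},\qquad Z_h=g+K+hP_h,
\]
with $P_h\in\mathfrak g$ analytic in $h$. This operator fixes $Z_h$. Consequently the polynomial $Z_h\circ\Psi_h^g-Z_h$ has no terms of degree less than $\ell$. Its degree is bounded and its coefficients are analytic in $h$. It vanishes at $h=0$, and so does its derivative in $h$, which equals $[g+K,g+K]$ there. Therefore
\[
|Z_h(\Psi_h^g(z))-Z_h(z)|\le Ch^2|z|^\ell .
\]

It remains to restore $\rho=f-g$. By (S), $|\nabla^j\rho(x)|\le C|x|^{\ell-j}$ for $j\le2$. With $y=(x,p-h\nabla\rho(x))$ we have $\Psi_h(z)=\Psi_h^g(y)$, $|y|\le C|z|$, and
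\begin{align*}
Z_h(y)-Z_h(z)&=-hp\cdot\nabla\rho(x)+O(h^2|z|^\ell),\\
\rho\big(x+hp-h^2\nabla f(x)\big)-\rho(x)&=hp\cdot\nabla\rho(x)+O(h^2|z|^\ell).
\end{align*}
Since $H_h=Z_h+\rho$, the lemma follows by adding these two identities to the preceding estimate at $y$.
\end{proof}

\subsection{The linearly damped step}
We also need a discrete counterpart of $H+\frac\gamma2x\cdot p$.

\begin{lemma}\label{lem:conf}
There are functions $V_h=H+\frac\gamma2x\cdot p+O(h|z|^2)$ with $|\nabla V_h|\le C|z|$ such that
\[
\big|V_h(\Psi_h(x,\beta p))-\beta V_h(z)\big|\le C\big(h\gamma|z|^3+h^2|z|^{2k+4}\big).
\]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $Q$, with eigenvalues $\omega_i^2$. The linear part $\Lambda_\gamma$ of $z\mapsto\Psi_h(x,\beta p)$ acts on each pair $z_i=(x_i,p_i)$ by a matrix $\Lambda_{\gamma,i}$ of determinant $\beta$. Hence the quadratic form
\[
q_{\gamma,i}(z_i)=\frac{\det(\Lambda_{\gamma,i}z_i,z_i)}{2h}
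=\frac12\Big(\beta p_i^2+\omega_i^2x_i^2+\Big(\frac{1-\beta}h-h\omega_i^2\Big)x_ip_i\Big)
\]
satisfies $q_{\gamma,i}\circ\Lambda_{\gamma,i}=\beta q_{\gamma,i}$.

Write $H_h=q_0+R_h$, where $q_0$ is the quadratic part, so that $R_h(0)=0$ and $|\nabla R_h|\le C|z|^2$. By Lemma~\ref{lem:mod}, $q_0$ is invariant under $\Lambda_0$. It is given by the Baker--Campbell--Hausdorff series for $x^TQx/2$ and $K$, so it is a sum of forms in the separate pairs $z_i$. For small $h>0$, the eigenvalues of $\Lambda_{0,i}$ are nonreal and of modulus one, so its invariant quadratic forms are the multiples of $q_{0,i}$. Thus $q_0=\sum_ia_iq_{0,i}$, with $a_i=1+O(h)$.

Set $q_\gamma=\sum_ia_iq_{\gamma,i}$ and $V_h=q_\gamma+R_h$, which has the stated form. The coefficients of $V_h-H_h=q_\gamma-q_0$ are $O(\gamma)$. With $\bar z=(x,\beta p)$ we have $\Psi_h(\bar z)=\Lambda_\gamma z+O(h|z|^2)$ and $q_0(\Lambda_\gamma z)=q_0(\Lambda_0\bar z)=q_0(\bar z)$. Up to an error $O(h\gamma|z|^3+h^2|z|^{2k+4})$, the value $V_h(\Psi_h(\bar z))$ is therefore
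\[
H_h(\bar z)+(q_\gamma-q_0)(\Lambda_\gamma z)=\beta q_\gamma(z)+R_h(\bar z).
\]
Finally, $R_h(\bar z)-\beta R_h(z)=O(h\gamma|z|^3)$.
\end{proof}

\section{Convergence analysis of the discretization}\label{sec:disc}

The set $\{\xi=0\}$ is invariant under \eqref{eq:scheme}, and for $\gamma=0$ the scheme reduces there to the symplectic Euler method. So $\xi_0$ must be positive, and we require
\begin{equation}\label{eq:init}
(z_0,\xi_0)\in\cK_L,\qquad |z_0|^{k+2}\le L\xi_0 .
\end{equation}
Any initial condition with $\xi_0>0$ satisfies this for large $L$.

\begin{theorem}\label{thm:disc}
Let $A$ be continuous on $\R^d\setminus\{0\}$, and assume \textup{(O)}, \Ok\ and \textup{(S)}. There is $h^\star>0$ such that, for all $h\in(0,h^\star)$, all $\gamma\in[0,\bar\gamma]$, all initial conditions \eqref{eq:init} and all $n\ge0$,
\begin{equation}\label{eq:dupper}
\cG(z_n,\xi_n)\le C\rme^{-c\gamma nh}(1+nh)^{-1/(k+1)} .
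\end{equation}
If moreover $\bar\gamma<2\sqrt m$ and $H(z_0)\ge1/L$, then
\[
H(z_n)\asymp\rme^{-\gamma nh}\Big(\gamma+\frac1{1+nh}\Big)^{1/(k+1)} .
\]
\end{theorem}

For KFAD and the mixture couplings, the hypotheses on $f$ and $A$ are satisfied as soon as $f\in C^4$ and (F) holds.

\begin{proof}
If $z_0=0$, then $z_n=0$ and $\xi_n=\rme^{-\alpha nh}\xi_0$, so we assume $z_0\ne0$. Define
\[
\cW_n=H_h(z_n)+\tfrac\mu2\xi_n^2+\epsilon\gamma\nabla f(x_n)\cdot p_n .
\]
For small $\epsilon$ and $h$, the scheme maps $\cK_{4L}$ into $\cK_{5L}$, and $\cW_n$ lies between $\cG/2$ and $2\cG$ for states in $\cK_{5L}$.

\emph{Step 1: the variation over one step.} Let $(z_n,\xi_n)=(z,\xi)\in\cK_{4L}$ and $\hat z=(x,\beta\widetilde p)$. We have $|p|/2\le|\widetilde p|\le|p|$ and
\begin{equation}\label{eq:kick}
|\widetilde p-p|\le Ch\xi|z|^{k+1}.
\end{equation}
The definition of $\xi_{n+1}$ gives
\[
H(\hat z)+\tfrac\mu2\xi_{n+1}^2-\cG(z,\xi)\le-\tfrac12(1-\beta^2)|\widetilde p|^2-\tfrac\mu2(1-\rme^{-2\alpha h})\xi^2\le-ch(\gamma|p|^2+\xi^2).
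\]
By \eqref{eq:kick} and Lemma~\ref{lem:mod},
\[
h|P_h(\hat z)-P_h(z)|\le Ch^2\big(\gamma|z|^2+\xi|z|^{k+2}\big),\qquad |H_h(z_{n+1})-H_h(\hat z)|\le Ch^2|z|^{2k+4}.
\]
The increment of $\nabla f\cdot p$ is
\[
\big(\nabla f(x_{n+1})-\nabla f(x)\big)\cdot p_{n+1}+\nabla f(x)\cdot(p_{n+1}-p)\le-\tfrac h2|\nabla f(x)|^2+Ch|p|^2 .
\]
We add these estimates and use $2\xi|z|^{k+2}\le\xi^2+|z|^{2k+4}$. Choosing first $\epsilon$ and then $h$ small, we obtain
\begin{equation}\label{eq:onestep}
\cW_{n+1}-\cW_n\le-ch\big(\gamma|z_n|^2+\xi_n^2\big)+Ch^2|z_n|^{2k+4}.
\end{equation}

\emph{Step 2: a lower bound on the friction.} Put $\theta_j=\xi_j/|z_j|^{k+2}$. We claim that there are $\gamma_0,c_0>0$ such that $\theta_n\ge c_0$ whenever $\gamma\le\gamma_0$, $h$ is small and the states $0,\dots,n$ lie in $\cK_{4L}$.

On $\cK_{4L}$ we have $|z_{j+1}-z_j|\le Ch|z_j|$ and $\xi_{j+1}\ge\rme^{-\alpha h}\xi_j$. In particular $z_j\neq0$ and $\theta_{j+1}\ge\rme^{-Ch}\theta_j$. Take $T,\eta$ from Lemma~\ref{lem:obs}, where $R$ bounds $|z|$ on $\cK_{4L}$, and set $N=\lceil T/h\rceil$. By \eqref{eq:init}, $\theta_n\ge c_1>0$ if $n\le N$.

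Now let $n>N$ and $i=n-N$, and suppose that $\theta_j\ge h$ for $i\le j<n$. Since $1-\rme^{-2u}\ge u$ on $[0,1/2]$, we have $|p_j|^2-|\widetilde p_j|^2\ge h\xi_jw(z_j)$. Also $hw(z_j)/\xi_j\le Ch/\theta_j\le C$. Therefore
\[
\rme^{\alpha h}\xi_{j+1}\ge\xi_j\sqrt{1+\frac{hw(z_j)}{\mu\xi_j}}\ge\xi_j+chw(z_j),
\]
and by iteration
\begin{equation}\label{eq:dmemory}
\xi_n\ge ch\sum_{j=i}^{n-1}w(z_j).
\end{equation}
For $i\le j<n$ we also have $\xi_j\le C\xi_n$, $|z_j|\asymp|z_n|$ and
\[
z_{j+1}=\varphi_h(z_j)+O\big(h(h+\gamma+\xi_j)|z_j|\big).
\]
By the discrete Gronwall lemma, the step function $y(s)=z_{i+\lfloor s/h\rfloor}$ satisfies
\[
|y(s)-\varphi_s(z_i)|\le C_1(h+\gamma+\xi_n)|z_i|,\qquad 0\le s\le T .
\]
Set $\gamma_0=\eta/(3C_1)$ and let $h,\gamma\le\gamma_0$. Either $\xi_n\ge\gamma_0$, or Lemma~\ref{lem:obs} and \eqref{eq:dmemory} give $\xi_n\ge c|z_i|^{k+2}$. In both cases $\theta_n\ge c_2$, with $c_2>0$ independent of $h$ and $n$. For $h\le c_0:=\min\{c_1,c_2\}$, the claim follows by induction.

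\emph{Step 3: the upper bound.} Suppose that the states $0,\dots,n$ lie in $\cK_{4L}$. If $\gamma\le\gamma_0$, then $|z_n|^{2k+4}\le C\xi_n^2$ by Step 2. If $\gamma>\gamma_0$, then $|z_n|^{2k+4}\le C\gamma|z_n|^2$. In either case, for small $h$, \eqref{eq:onestep} gives
\[
\cW_{n+1}\le\cW_n-ch\big(\gamma\cW_n+\cW_n^{k+2}\big).
\]
The same holds at all earlier steps, so $\cW_{n+1}\le\cW_0\le2L$ and the state $n+1$ lies in $\cK_{4L}$. By induction the inequality holds for all $n$. It implies
\[
\cW_{n+1}^{-(k+1)}\ge\cW_n^{-(k+1)}+ch,\qquad \cW_{n+1}\le\rme^{-c\gamma h}\cW_n .
\]
Using the first bound for half of the steps and the second for the rest proves \eqref{eq:dupper}.

\emph{Step 4: the two-sided law.} Write $r_n=|z_n|$ and $D_n=\xi_nr_n^k+r_n^{2k+2}$. By \eqref{eq:kick} and Lemmas~\ref{lem:mod} and~\ref{lem:conf},
\begin{align*}
|H_h(z_{n+1})-H_h(z_n)|&\le Ch(\gamma+D_n)r_n^2,\\
|V_h(z_{n+1})-\beta V_h(z_n)|&\le Ch(\gamma r_n+D_n)r_n^2 .
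\end{align*}
For small $h$ we have $H_h(z_n)\asymp r_n^2$. By \eqref{eq:dupper} and $\bar\gamma<2\sqrt m$, also $V_h(z_n)\asymp r_n^2$ once $nh\ge C$. Extend $r_n$ and $\xi_n$ as constants on $[nh,(n+1)h)$. Let $\log E$ and $\log V$ be the piecewise affine interpolants of $\log H_h(z_n)$ and $\log V_h(z_n)$. The last two inequalities then give \eqref{eq:EV}. Moreover $|p_n|^2-|\widetilde p_n|^2\le2h\xi_nw(z_n)$, so that $\xi_{n+1}\le\rme^{-\alpha h}(\xi_n+hw(z_n)/\mu)$. This and \eqref{eq:dupper} give \eqref{eq:ab}, and Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The Rosenbrock problem}
The main test function of \cite{KLS} is, in its usual coordinates,
\[
f(x_1,x_2)=(1-x_1)^2+b(x_2-x_1^2)^2,\qquad b=100,\qquad x^*=(1,1).
\]
It violates \eqref{eq:old}, since $(x-x^*)\cdot\nabla f(x)=-441/2$ at $x=(-1/2,1)$. However, it is coercive, $x^*$ is its only critical point, and
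\[
Q=\begin{pmatrix}2+8b&-4b\\-4b&2b\end{pmatrix}
\]
is positive definite with distinct eigenvalues. So (F) and \Ok\ hold for all the couplings of Section~\ref{sec:setting}.

To check (O) for the force-based and projective couplings, suppose that $f$ has the constant value $f_1>0$ along a Hamiltonian orbit. The speed $|p|$ is then constant and nonzero. The level set is a regular simple closed curve, so the orbit visits both points $(1,1+v)$ with $v=\pm\sqrt{f_1/b}$. There $\nabla f=2bv(-2,1)$ and $p$ is parallel to $(1,2)$, so that
\[
0=\frac{\rmd^2}{\rmd t^2}f(x(t))=p^T\nabla^2f\,p-|\nabla f|^2=\tfrac15|p|^2(2-4bv)-20b^2v^2 .
\]
This cannot hold for both signs of $v$. Theorems~\ref{thm:law} and~\ref{thm:disc} therefore apply. With $\gamma=0$, the energy is of exact order $t^{-1/3}$ for FFAD and $t^{-1}$ for the other couplings.

\subsection{Quadratic objectives}
Let $f=x^TQx/2$ and $\gamma=0$. If the eigenvalues of $Q$ are simple, FFAD converges from every initial condition, with energy of order $t^{-1/3}$ unless $z(0)=0$. Suppose instead that $x_1,x_2$ are orthonormal coordinates in one eigenspace. Since $\dot p$ is parallel to $Qx$, the angular momentum $x_1p_2-x_2p_1$ is conserved. FFAD then fails to converge from almost every initial condition.

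\subsection{Periodic orbits of the scheme}
The continuous bound \eqref{eq:upper} needs only $f\in C^2$. We now show that its discrete version needs the smoothness assumed in (S).

\begin{proposition}\label{prop:periodic}
Let $d=1$, $\gamma=0$ and $k\in\{0,2\}$. Let $2<s<2k+4$, with $s$ not an even integer, and take
\[
f(x)=\tfrac12x^2+\tfrac1s|x|^s,\qquad A(x)=f'(x)^k .
\]
There is $L>0$ such that, for some arbitrarily small values of $h$, the scheme \eqref{eq:scheme} has a nonconstant periodic orbit whose initial point satisfies \eqref{eq:init}.
\end{proposition}

The values $k=0$ and $k=2$ are KFAD and FFAD. The function $f$ is strongly convex, (O) and \Ok\ hold, and $f$ is locally of H\"older class $C^s$ for noninteger $s$. So no smoothness exponent below $2k+4$ suffices for \eqref{eq:dupper}. The proof is a Lyapunov--Schmidt reduction of the kind used for subharmonic orbits of forced oscillators (compare \cite[Section 4.6]{GH}). At amplitude $\varepsilon$, a resonance with the time grid can supply energy of order $\varepsilon^s$, which exceeds the dissipation $\varepsilon^{2k+4}$.

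\begin{proof}
Fix $N\ge5$ and set $h_N=2\sin(\pi/N)$. All sequences below are $N$-periodic. The operator $(\mathcal Du)_n=u_{n+1}-2u_n+u_{n-1}+h_N^2u_n$ is symmetric. For any phase $\phi\in[0,2\pi]$, its kernel is spanned by the orthogonal vectors $\mathbf c_n=\cos\psi_n$ and $\mathbf s_n=\sin\psi_n$, where $\psi_n=\phi+2\pi n/N$.

For $\varepsilon>0$ put $\nu=\varepsilon^{s-2}$ and $\tau=\varepsilon^{2k+2}$, so that $\tau/\nu\to0$ as $\varepsilon\to0$. We look for an orbit of the form
\[
x_n=\varepsilon u_n,\quad p_n=\frac{x_n-x_{n-1}}h,\quad \xi_n=\varepsilon^{k+2}\rme^{\zeta_n},\quad u=\mathbf c+\nu v,\quad h^2=h_N^2-\nu\lambda,
\]
with $v\perp\ker\mathcal D$. Let $b_n=h\rme^{\zeta_n}(u_n+\nu|u_n|^{s-2}u_n)^k$, so that $h\xi_nA(x_n)=\tau b_n$. The scheme is then the case $\theta=0$ of the system
\begin{gather}
(\mathcal Dv)_n-\lambda u_n+h^2|u_n|^{s-2}u_n+\frac{1-\rme^{-\tau b_n}}{\nu}(u_n-u_{n-1})=\theta\,\mathbf s_n,\label{eq:LS1}\\
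\zeta_{n+1}=\zeta_n-\alpha h+\frac12\log\Big(1+\frac{1-\rme^{-2\tau b_n}}{\tau}\,\frac{(u_n-u_{n-1})^2}{\mu h^2}\,\rme^{-2\zeta_n}\Big).\label{eq:LS2}
\end{gather}
These are $2N$ equations for the $2N$ unknowns $(v,\lambda,\theta,\zeta)$. The equations and their derivatives in the unknowns extend continuously to $\varepsilon=0$, where they decouple.

At $\varepsilon=0$, \eqref{eq:LS1} is the invertible linear system $\mathcal Dv-\lambda\mathbf c-\theta\mathbf s=-h_N^2|\mathbf c|^{s-2}\mathbf c$, with powers taken componentwise. Its inner product with $\mathbf s$ gives
\begin{equation}\label{eq:theta}
\theta=-\frac{2h_N^2}{sN}S'(\phi),\qquad S(\phi)=\sum_{n=1}^N|\cos\psi_n|^s .
\end{equation}
Equation \eqref{eq:LS2} becomes $\zeta_{n+1}=G_n(\zeta_n)$, where
\[
G_n(\zeta)=\zeta-\alpha h_N+\tfrac12\log(1+a_n\rme^{-\zeta}),\qquad a_n=\frac{2h_N}\mu\cos^k\psi_n\,\sin^2\Big(\psi_n-\frac\pi N\Big).
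\]
Since $N\geq5$, some $a_n$ is positive. We have $1/2<G_n'\le1$, with strict inequality when $a_n>0$. So $G=G_{N-1}\circ\dots\circ G_0$ satisfies $G'<1$. Furthermore $G(\zeta)-\zeta$ tends to $+\infty$ as $\zeta\to-\infty$, and to $-\alpha Nh_N$ as $\zeta\to+\infty$. There is thus a unique periodic solution, which is nondegenerate and continuous in $\phi$.

By the implicit function theorem and compactness of $[0,2\pi]$, the solution extends to a continuous family in $(\varepsilon,\phi)$ for small $\varepsilon\geq0$. Near $\phi=\pi/2$, the function $S$ is a smooth function plus one or two copies of $|\cos\phi|^s$. It is therefore not $C^\infty$, and in particular not constant. As $S$ is periodic, $S'$ takes both signs. By \eqref{eq:theta} and the intermediate value theorem, for every small $\varepsilon>0$ some phase gives $\theta=0$. This yields a nonconstant periodic orbit, with $h\to h_N$ as $\varepsilon\to0$.

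It remains to check \eqref{eq:init} with $L$ independent of $N$. At $\varepsilon=0$, periodicity of $\zeta$ gives
\[
\sum_{n=1}^N\log(1+a_n\rme^{-\zeta_n})=2\alpha Nh_N\le4\pi\alpha .
\]
As $N\to\infty$, uniformly in $\phi$, we have $\max_na_n\to0$ and
\[
\sum_{n=1}^Na_n\to\frac2\mu\int_0^{2\pi}\cos^k\psi\,\sin^2\psi\,\rmd\psi>0 .
\]
Hence $\max_n\rme^{\zeta_n}\ge2\delta$ for all large $N$ and all $\phi$, with $\delta>0$ independent of $N$. For small $\varepsilon$, the orbit thus contains a point with $\xi_n\ge\delta\varepsilon^{k+2}$ and $|z_n|\le2\varepsilon$. This point satisfies \eqref{eq:init} with $L=2^{k+2}/\delta$. Since $h_N\to0$, the proof is complete.
\end{proof}

\section{Conclusions}

Both limitations of the convergence theorem of \cite{KLS} can be removed. For $\gamma>0$, the optimal exponential rate depends only on $\alpha$, $\gamma$ and the Hessian at the minimizer. For $\gamma=0$, convergence is equivalent to the absence of undamped orbits. Under \Ok, the order of vanishing of the coupling then fixes the algebraic rate. This quantifies a cost of the force-based method: normalizing $\nabla f\nabla f^T$ to a projector generically improves the rate from $t^{-1/3}$ to $t^{-1}$.

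The splitting scheme inherits these rates at a fixed stepsize, provided that $f$ has $2k+4$ derivatives. The need for this smoothness is a feature of the discrete dynamics alone.

Some questions remain. Our constants and the threshold $h^\star$ come from a compactness argument and are not explicit. When (O) holds but \Ok\ fails, we have an algebraic rate for analytic data but have not identified its exponent. Other splittings, coordinatewise frictions and stochastic gradients are not treated here.

\end{document}
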